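# FINITE TERMINATION OF BLOCK RELAXATION FOR GENERIC SEMIDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We ask when block SOR, given one relaxation parameter for each block, becomes a direct method for a system

$$(1)\qquad Ax=b,\quad b\in R(A),$$

whose $n$ by $n$ matrix is Hermitian and positive semidefinite (HPSD). Schreiber [1982], extending Keller [1965], showed that block SOR keeps its convergence range $0<\omega<2$ when the diagonal blocks are singular. For a general splitting $A=B-C$, his sufficient conditions require $B^*+C$ to be HPSD, and he leaves the indefinite case undecided. We shall see that a singular system can often be solved exactly in a few sweeps, and that for an ill-conditioned system this happens only in the undecided case.

As usual, $N(\cdot)$, $R(\cdot)$ and $(\cdot)^+$ denote the null space, the range and the Moore–Penrose inverse. Let $A=(A_{ij})$ have $k$ block rows and columns. Write $A=D-L-L^*$, with $D$ block diagonal and $L$ strictly block lower triangular, and put

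$$(2)\qquad r=\operatorname{rank}A,\quad d_j=\operatorname{rank}A_{jj},\quad d=\max_j d_j,\quad p=r-d+1 .$$

A zero diagonal block lies in a zero block row, so we assume that every $d_j\ge1$.

One *sweep*, with parameters $\omega_1,\dots,\omega_k$, consists of the successive replacements

$$(3)\qquad x_j\leftarrow x_j+\omega_jA_{jj}^+(b-Ax)_j,\qquad j=1,\dots,k .$$

Every sweep uses the same parameters and multiplies the error by a matrix $T$. By Lemma 1 of Schreiber [1982], $A$, $L$ and $L^*$ vanish on $N(D)$. Hence, if no parameter is zero,

$$(4)\qquad T=I-B^+A,\qquad B=\operatorname{diag}(\omega_1^{-1}A_{11},\dots,\omega_k^{-1}A_{kk})-L .$$

**Definition:** The method *terminates in $m$ sweeps* if $AT^m=0$.

In that case $m$ sweeps solve (1) for every $b\in R(A)$ and every starting vector, and $T^m$ is already the limit of the powers of $T$.

Factor $A=F^*F$, where $F=[F_1,\dots,F_k]$ has $r$ rows. For fixed $r,d_1,\dots,d_k$, a statement holds for *almost all* $A$ if the tuples of subspaces $R(F_1),\dots,R(F_k)$ of $\mathbb C^r$ for which it fails have measure zero. For real matrices with 1 by 1 blocks (the *point method*), we use Lebesgue measure on the real $r$ by $n$ matrices $F$.

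The answer involves the numbers

$$(5)\qquad \kappa_m(p)=\min\Big\{\frac{\nu_1(\nu_1+1)}2+\nu_2^2+\dots+\nu_m^2\Big\},$$

where the minimum is over nonnegative integers with $\nu_1+\dots+\nu_m=p$. They increase with $p$. We have $\kappa_1(p)=p(p+1)/2$, and $\kappa_m(p)\ge p$ with equality for $m\ge p$. Minimizing the quadratic part and rounding gives $\kappa_m(p)=p^2/(m+1)+O(p)$. We prove the following.

* Let all diagonal blocks have the same rank. Complex parameters giving termination in $m$ sweeps exist for almost all $A$ if $k\ge\kappa_m(p)$, and for almost no $A$ otherwise. For arbitrary block ranks, the threshold for termination in some finite number of sweeps is $k\ge p$.
* For the point method with real $A$ and real parameters, termination in one sweep is possible for almost all $A$ exactly when $n\ge r(r+1)/2$.
* For almost all real *singular* $A$, the point method with real parameters can terminate in $r$ sweeps. In fact, apart from the factor $(z-1)^{n-r}$, its characteristic polynomial can be any real monic polynomial of degree $r$. By contrast, for each $n\ge3$ there is an open set of real positive definite matrices on which no real parameters give termination.

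SOR with two parameters on 2-cyclic matrices is classical (Young [1971]), and Peng and Yin [2024] give optimal parameters for two-block least squares problems. Point-dependent parameters for difference equations go back at least to Brazier [1974]. For a positive definite tridiagonal matrix, it is a familiar consequence of triangular factorization that $T$ is nilpotent when the diagonal of $B$ consists of the elimination pivots.

The closest general results concern Jacobi's method. Friedland [1975] proved that if no principal minor of $A$ vanishes, a complex diagonal $\Omega$ can give $\Omega A$ any spectrum; see also Rosenthal and Wang [2001]. Those results prescribe eigenvalues only, whereas the number of sweeps depends on the Jordan form. We know of no earlier determination of the thresholds above.

Two ideas in the proofs are borrowed. Deducing transversality from a commutant, as in Lemma 4, is standard for the Deligne–Simpson problem (Kostov [2004]). Linearizing at a point where a characteristic polynomial vanishes identically, as in Theorem 3, comes from real pole placement (Wang [1992]; Leventides and Karcanias [1995]). The theorems of that subject on generic systems do not apply directly, because $L$ is tied to $A$.

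## 2. Main Results

We first express a sweep as a product of relaxed projections and count the conditions under which its $m$th power vanishes. This settles the complex case. We then treat real parameters, and finally the sign of $B^*+C$.

**Lemma 1:** Let $P_j$ be the orthogonal projection of $\mathbb C^r$ onto $R(F_j)$, and let

$$(6)\qquad G_j=I-\omega_jP_j,\qquad S=G_k\cdots G_1 .$$

Then $\det(zI-T)=(z-1)^{n-r}\det(zI-S)$, and the method terminates in $m$ sweeps if and only if $S^m=0$.

**Proof:** Since $P_j=F_jA_{jj}^+F_j^*$, step $j$ of (3) multiplies $Fe$ by $G_j$, where $e$ is the error. Thus $FT=SF$. Both claims follow, because $F$ is onto and $T$ is the identity on $N(F)=N(A)$. QED

It is convenient to allow oblique projections in (6). Let $\mathcal P$ be the set of tuples $P=(P_1,\dots,P_k)$ of complex $r$ by $r$ idempotents with ranks $d_1,\dots,d_k$. It is a single orbit of $GL_r^k$, and hence a smooth irreducible variety. Let $\mathcal Z$ be the set of $P$ for which some $\omega\in\mathbb C^k$ gives $S^m=0$. Let $\mathcal Z'$ be the subset for which this can be done with every $\omega_j\ne0$.

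**Lemma 2:** If $\mathcal Z$ has measure zero in $\mathcal P$, it contains almost no tuple of orthogonal projections. If $\mathcal Z'$ has an interior point, it contains almost all such tuples.

**Proof:** By Chevalley's theorem, a projection of a constructible set is constructible. So each of the two sets either lies in a proper subvariety of $\mathcal P$ or contains the complement of one. It suffices to show that a proper subvariety contains almost no orthogonal tuple.

Take a polynomial that vanishes on the subvariety but not on all of $\mathcal P$. Substitute $P_j=V_j(U_j^TV_j)^{-1}U_j^T$, with $U_j,V_j$ of size $r$ by $d_j$, and clear denominators. This gives a nonzero polynomial $h(V,U)$. The orthogonal tuples are obtained by taking $U=\overline V$, and $h(V,\overline V)$ is a nonzero polynomial in $\operatorname{Re}V$ and $\operatorname{Im}V$. QED

The factor $G_j$ is singular exactly when $\omega_j=1$. Fix a set $J$ of $q$ indices. Let $M$ be the manifold of *all* tuples $G=(G_1,\dots,G_k)$ of $r$ by $r$ matrices such that $G_j$ has nullity $d_j$ for $j\in J$ and is nonsingular for $j\notin J$. For such a tuple, put $S=G_k\cdots G_1$, $s_0=0$, and

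$$s_j=\dim N(G_j\cdots G_1),\qquad \mu_i=\dim N(S^i)-\dim N(S^{i-1}).$$

A *stratum* is a nonempty subset of $M$ obtained by requiring $S^m=0$ and prescribing all the $s_j$ and $\mu_i$. There are finitely many strata. On each, $\mu_1=s_k$ and $\mu_1+\dots+\mu_m=r$.

**Lemma 3:** (i) A stratum $\Sigma$ is a complex submanifold of $M$ of codimension

$$(7)\qquad c=\sum_{j\in J}(s_j-s_{j-1})(s_j-d_j)+\sum_{i=2}^m\mu_i^2 .$$

(ii) Let $\psi(\delta G)=\sum_j\operatorname{tr}(Z_j\,\delta G_j)$ be a linear functional on the tangent space of $M$ at $G\in\Sigma$ that vanishes on the tangent space of $\Sigma$. Then, with indices modulo $k$,

$$(8)\qquad Y_j\equiv G_jZ_j=Z_{j+1}G_{j+1},$$

and $\psi=0$ if every $Y_j=0$.

**Proof:** (i) First prescribe only the $s_j$, choosing the factors in order. The range $W$ of $G_{j-1}\cdots G_1$ has codimension $s_{j-1}$ and varies holomorphically with the factors already chosen. The condition on $G_j$ is that $N(G_j)\cap W$ have dimension $e=s_j-s_{j-1}$.

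For $j\notin J$ this is no condition. For $j\in J$ it says that the natural map $N(G_j)\to\mathbb C^r/W$ has nullity $e$. This defines a submanifold of codimension $e(s_{j-1}-d_j+e)$ in the Grassmannian, onto which $G_j\mapsto N(G_j)$ is a submersion. We obtain a manifold $\Sigma_0$ whose codimension is the first sum in (7).

Multiplying $G_k$ on the left and $G_1$ on the right by nonsingular matrices preserves $\Sigma_0$. So $G\mapsto S$ is a submersion of $\Sigma_0$ onto the matrices of nullity $\mu_1$. These have codimension $\mu_1^2$ among all matrices. The nilpotent similarity class determined by the $\mu_i$ has codimension $\sum_{i\ge1}\mu_i^2$, the dimension of its centralizer. The difference is the second sum in (7).

(ii) The substitution $G_j\to XG_j$, $G_{j+1}\to G_{j+1}X^{-1}$ preserves $\Sigma$. Differentiating at $X=I$ gives (8). Every tangent vector of $M$ has components $\delta G_j=X_jG_j+G_jX_j'$, and on it $\psi$ takes the value $\sum_j\operatorname{tr}(Y_jX_j+Y_{j-1}X_j')$. QED

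The next lemma uses only that $1\le d_j\le d\le r$. It therefore remains valid, with the same $p$, when factors are deleted.

**Lemma 4:** If $k<\kappa_m(p)$, then $\mathcal Z$ has measure zero in $\mathcal P$.

**Proof:** Fix $J$ and a stratum $\Sigma$. Set $\omega_j=1$ for $j\in J$, and let the other $k-q$ parameters range over $\mathbb C\setminus\{1\}$. We claim that the map $\Phi:(P,\omega)\mapsto G$ given by (6) is transverse to $\Sigma$.

Let $\psi$ be as in Lemma 3(ii), and suppose that it also vanishes on the range of the derivative of $\Phi$. Conjugating $P_j$ alone produces every variation $\delta G_j=XG_j-G_jX$. Hence $G_jZ_j=Z_jG_j$, and by (8) there is a single matrix $Y$ with

$$Y=G_jZ_j=Z_jG_j\qquad\text{for all }j .$$

Then $Y$ commutes with each $G_j$, so $N(Y)$ is invariant under each $G_j$. Also $N(G_j)\subset N(Y)$.

Consider the maps induced on $\mathbb C^r/N(Y)$. For $j\notin J$, the map induced by $G_j$ is invertible. For $j\in J$ it is the identity, since $R(P_j)=N(G_j)\subset N(Y)$. So the nilpotent matrix $S$ induces an invertible map, and the quotient must be zero. Thus $Y=0$ and $\psi=0$, which proves the claim.

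It follows that $\Phi^{-1}(\Sigma)$ is empty or a manifold of dimension $\dim\mathcal P+k-q-c$. Its projection to $\mathcal P$ has measure zero if $k<q+c$. It remains to show that

$$(9)\qquad q+c\ge\kappa_m(p).$$

Let $u_j=\max(s_j-d+1,0)$. Then $u_0=0$, and $u_j=u_{j-1}$ for $j\notin J$. For $j\in J$, put $e=u_j-u_{j-1}$. We always have $s_j\ge d_j$. If $e>0$, then also $s_j-s_{j-1}\ge e$ and $s_j-d_j\ge u_j-1\ge0$. In either case,

$$1+(s_j-s_{j-1})(s_j-d_j)\ \ge\ 1+e(u_j-1)=\binom{u_j+1}2-\binom{u_{j-1}+1}2+\frac{(e-1)(e-2)}2 .$$

The last term is nonnegative because $e$ is an integer. Summing over $J$ gives

$$q+c\ge\binom{u_k+1}2+\mu_2^2+\dots+\mu_m^2 .$$

Since $u_k+\mu_2+\dots+\mu_m\ge r-d+1=p$, this proves (9). QED

For the converse we need one solution that survives perturbation. Suppose that $(P,\omega)$ gives $S^m=0$. Let $J=\{j:\omega_j=1\}$, and let $\Sigma$ be the stratum through $G$. Call the solution *rigid* if the $k-q$ vectors

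$$v_j=\partial G/\partial\omega_j,\qquad j\notin J,$$

are linearly independent modulo the tangent space of $\Sigma$.

**Lemma 5:** (i) There is a rigid solution with $k=q+c=\kappa_m(p)$ in which every projection has rank $d$.

(ii) If $m\ge p$, there is a rigid solution with $k=q+c=p$ whose projections have any prescribed sequence of positive ranks with maximum $d$.

**Proof:** We begin on $\mathbb C^\ell$. Take first the projection $\mathbf 1\mathbf 1^T/\ell$, with parameter 1, where $\mathbf 1$ is the vector of ones. Follow it by the coordinate projections $e_ie_i^T$ with parameters $1-\tau_i$, for $i=2,\dots,\ell$. Put $\tau_1=1$ and $w(z)=\prod_i(z-\tau_i)$. The product of the factors is $\operatorname{diag}(\tau_i)(I-\mathbf 1\mathbf 1^T/\ell)$, with characteristic polynomial

$$(10)\qquad w(z)\Big(1+\frac1\ell\sum_i\frac{\tau_i}{z-\tau_i}\Big)=\frac{z\,w'(z)}\ell .$$

(This is the differentiator identity; see Pereira [2003].) Let the $\tau_i$ be the $\ell$th roots of unity. Then (10) equals $z^\ell$. The product has nullity one, so it is similar to a single nilpotent Jordan block.

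Moreover, every nonzero variation of $\tau_2,\dots,\tau_\ell$ changes (10) to first order. Indeed, $\delta w'=0$ and $\delta w(1)=0$ give $\delta w=0$, and the roots of $w$ are simple.

(i) Choose a minimizer in (5) with $\nu_1\ge\dots\ge\nu_m$. This is possible because exchanging $\nu_1$ with a larger $\nu_i$ does not increase the sum. Let $q=\nu_1$, and let $\ell_1,\dots,\ell_q$ be the conjugate partition of $p$, so that exactly $\nu_i$ of the $\ell_a$ are at least $i$. Write

$$\mathbb C^r=\mathbb C^{\ell_1}\oplus\dots\oplus\mathbb C^{\ell_q}\oplus\mathbb C^{d-1}.$$

Apply the construction above to the first $q$ summands in turn. Extend each projection by the identity on $\mathbb C^{d-1}$ and by zero on the other summands. This gives $p$ projections of rank $d$, and $S=S_1\oplus\dots\oplus S_q\oplus0$.

Here $\mu_i=\nu_i$ for $i\ge2$, and $s_j=a+d-1$ at the $a$th singular factor. By (7),

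$$q+c=q+\frac{q(q-1)}2+\sum_{i\ge2}\nu_i^2=\kappa_m(p).$$

This solution is rigid. If a combination of the $v_j$ is tangent to $\Sigma$, then $\delta S=XS-SX$ for some $X$. The diagonal blocks give $\delta S_a=X_{aa}S_a-S_aX_{aa}$. So the characteristic polynomial of each $S_a$ is unchanged to first order, and all coefficients of the combination vanish.

Now suppose that a rigid solution with these values of $q$ and $c$ has $k<q+c$ factors. Then $p>1$, so $d<r$. There is a nonzero $\psi$ that vanishes on the tangent space of $\Sigma$ and on every $v_j$. By Lemma 3, some $Y_i\ne0$.

The idempotents of rank $d$ span all $r$ by $r$ matrices: the diagonal ones span the diagonal matrices, and each off-diagonal matrix unit is a difference of two idempotents of rank $d$. Choose one, $P'$, with $\operatorname{tr}(Y_iP')\ne0$. Insert the factor $G'=I-\omega'P'$ after $G_i$, with $\omega'=0$.

Replacing the pair $G_i,G'$ by the product $G'G_i$ is a submersion from the new manifold $M$ to the old one, and the new stratum is the inverse image of the old. Hence $q$ and $c$ are unchanged and the normal spaces are identified. The old vectors $v_j$ are carried to themselves. The new vector is carried to $\delta G_i=-P'G_i$, on which $\psi$ takes the value $-\operatorname{tr}(Y_iP')\ne0$. The enlarged solution is therefore rigid. Repeat until $k=q+c$.

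(ii) Use $\mathbb C^p\oplus\mathbb C^{d-1}$. At one position with $d_j=d$, put $\mathbf 1\mathbf 1^T/p\oplus I$ with parameter 1. At the other positions put $e_2e_2^T,\dots,e_pe_p^T$, with the parameters above, each extended by a projection of rank $d_j-1$ on $\mathbb C^{d-1}$.

The product is zero on $\mathbb C^{d-1}$. On $\mathbb C^p$ it has nullity one, and its characteristic polynomial is still (10), since cyclic permutation of the factors does not change it. So $q=1$ and $c=p-1$, and rigidity follows as before. QED

**Theorem 1:** Fix the ranks (2) and an integer $m\ge1$.

(i) If $k<\kappa_m(p)$, then for almost all HPSD $A$ no complex parameters give termination in $m$ sweeps.

(ii) Let $k\ge\kappa_m(p)$, and suppose that $d_1=\dots=d_k$ or that $m\ge p$. Then for almost all HPSD $A$ there are nonzero complex parameters that give termination in $m$ sweeps.

**Proof:** Part (i) follows from Lemmas 1, 2 and 4.

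For (ii), place a solution from Lemma 5 in $\kappa_m(p)$ of the $k$ positions, including one of rank $d$. Fill the surplus positions with arbitrary projections of the required ranks and with zero parameters. As in the proof of Lemma 5, identity factors do not change the normal space of $\Sigma$. The $c$ vectors $v_j$ of the rigid solution form a basis of that space.

Locally, $\Sigma$ is defined in $M$ by $c$ independent holomorphic equations. By the implicit function theorem, we can solve these for the corresponding $c$ parameters, keeping $\omega_j=1$ for $j\in J$. The solutions are holomorphic functions of $P$ and of the surplus parameters, on a connected neighborhood of the initial point.

None of these functions vanishes identically. If one did, setting the surplus parameters to zero would give $S^m=0$ with $\kappa_m(p)-1$ factors on an open set, contrary to Lemma 4. So all $k$ parameters are nonzero on a nonempty open subset of the neighborhood. Thus $\mathcal Z'$ has an interior point, and Lemmas 1 and 2 apply. QED

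For example, the point method on a generic matrix of rank 10 can terminate in one sweep when $n\ge55$, in two when $n\ge37$, and in three when $n\ge28$. None of these orders can be lowered.

**Corollary:** For arbitrary block ranks, complex parameters giving finite termination exist for almost all $A$ if $k\ge r-d+1$, and for almost no $A$ otherwise. When $N(A)=N(D)$, this condition holds exactly when at most one diagonal block has rank greater than one.

**Proof:** A nilpotent $S$ satisfies $S^r=0$, and $\kappa_r(p)=p$. So take $m=r$ in Theorem 1. If $N(A)=N(D)$, then $r=\sum d_j$. QED

We turn to real matrices and real parameters. In the next three theorems the blocks are 1 by 1, so $k=n$, and $f_1,\dots,f_n\in\mathbb R^r$ are the columns of $F$.

**Theorem 2:** If $n\ge r(r+1)/2$, then for almost all real HPSD $A$ of order $n$ and rank $r$ there are nonzero real parameters for which the point method terminates in one sweep. They can be computed from $A$ by rational operations. If $n<r(r+1)/2$, then for almost all such $A$ no real parameters give termination in one sweep.

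**Proof:** Let $n\ge r(r+1)/2$. Divide the first $r(r+1)/2$ indices into consecutive groups $I_1,\dots,I_r$ of sizes $1,\dots,r$. Suppose that the product of the factors preceding $I_t$ has range $W$, of codimension $t-1$.

We require that the $f_j$, $j\in I_t$, be independent, and that their span meet $W$ in a line, spanned by $w=\sum_{j\in I_t}y_jf_j$. We also require that the numerators and denominators in

$$(11)\qquad \omega_j=\frac{a_{jj}y_j}{\sum_{i\in I_t,\ i\ge j}a_{ji}y_i},\qquad j\in I_t,$$

be nonzero.

For fixed $W$, Cramer's rule lets us take the $y_j$ to be polynomials in the vectors of the group. The requirements then say that certain polynomials do not vanish. They are met if we take $0\ne w\in W$ and let the $f_j$ be an orthonormal basis of $W^\perp\oplus\operatorname{span}(w)$ in which $w$ has no zero coordinate. So they are met for almost all choices of the group.

With the parameters (11), the factor $G_j$ maps $\sum_{i\ge j}y_if_i$ to $\sum_{i>j}y_if_i$, the sums being over $I_t$. The product for the group therefore annihilates $w$. Its null space lies in the span of the group, and so meets $W$ in just one line. The new range thus has codimension $t$.

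By induction and Fubini's theorem, the product is zero after $I_r$ for almost all $F$. Any remaining parameters may be set to 1. If $T'$ is the error matrix of the steps preceding $I_t$, and $y$ is extended by zeros, the condition $Fy\in W$ reads $Ay\in R(AT')$. So only rational operations on $A$ are needed.

Conversely, suppose $S=0$. Each factor lowers the rank of the partial product by at most one, so the rank falls at exactly $r$ positions. At these positions $\omega_j=1$ and $f_j$ lies in the current range, whose dimension is successively $r,r-1,\dots,1$. At any other position, $(f_j,\omega_j)$ has $r+1$ degrees of freedom. The semialgebraic set of such pairs $(F,\omega)$ therefore has dimension at most

$$\frac{r(r+1)}2+(n-r)(r+1)=nr+n-\frac{r(r+1)}2 .$$

If $n<r(r+1)/2$, its projection to the $nr$-dimensional space of matrices $F$ has measure zero. QED

When more sweeps are allowed, a single null vector is enough. We obtain the parameters by perturbing a singular splitting matrix that shares this null vector.

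**Theorem 3:** Let $n>r$. Almost every real HPSD $A$ of order $n$ and rank $r$ has the following property. For each real monic polynomial $\pi$ of degree $r$, there are nonzero real parameters for which the point method satisfies

$$\det(zI-T)=(z-1)^{n-r}\pi(z).$$

In particular, it can be made to terminate in $r$ sweeps.

**Proof:** First let $n=r+1$. For $\xi\in\mathbb R^n$, put $B(\xi)=\operatorname{diag}(\xi_ja_{jj})-L$. Since $\det A=0$,

$$\det\big(A+(z-1)B(\xi)\big)=(z-1)\,g(z;\xi),$$

where $g$ has degree at most $r$ in $z$, and its coefficient of $z^r$ is $\det B(\xi)$. If $B(\xi)$ is nonsingular, then (4) and Lemma 1, with $\omega_j=1/\xi_j$, give

$$(12)\qquad g(z;\xi)=\det B(\xi)\,\det(zI-S).$$

Let $y$ span $N(A)$, and suppose that no $y_j$ is zero. Define

$$\xi_j^0=\frac{(Ly)_j}{a_{jj}y_j},\qquad B_0=B(\xi^0).$$

Then $B_0y=Ay=0$, so $g(\cdot\,;\xi^0)$ is the zero polynomial. At $\xi^0$, the derivative $\partial g/\partial\xi_j$ is $a_{jj}$ times the minor of $A+(z-1)B_0$ obtained by deleting row and column $j$.

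We claim that for almost all $A$ no $y_j$ is zero and these $n$ minors are linearly independent polynomials. We may take the $y_j$ to be the signed maximal minors of $F$. The claim then asserts that certain rational functions of $F$ are nonzero, so one example suffices.

Take $x^TAx=\sum_{j<n}(x_{j+1}-x_j)^2$, for which $y=\mathbf 1$. Here $A+(z-1)B_0$ is tridiagonal, with superdiagonal entries $-1$, subdiagonal entries $-z$, and zero row sums. Deleting row and column $j$ leaves two diagonal blocks. Eliminating downward in the first gives pivots equal to 1, and eliminating upward in the second gives pivots equal to $z$. The minor is therefore $z^{n-j}$, which proves the claim.

By the inverse function theorem, $\xi\mapsto g$ maps a neighborhood of $\xi^0$ diffeomorphically onto a neighborhood of zero in the real polynomials of degree at most $r$. This neighborhood contains $\varepsilon\pi$ for some $\varepsilon\ne0$. At the corresponding $\xi$ we have $\det B(\xi)=\varepsilon$, so no $\xi_j$ is zero. By (12), $\det(zI-S)=\pi(z)$.

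If $n>r+1$, apply this to the first $r+1$ columns of $F$, with the other parameters equal to zero. At the solution, the map from $\omega_1,\dots,\omega_{r+1}$ to the monic polynomial $\det(zI-S)$ is a submersion: by (12) it is a local diffeomorphism followed by division by the leading coefficient. So a solution persists when the other parameters are given small nonzero values.

Finally, $\pi(z)=z^r$ gives $S^r=0$. QED

The hypothesis that $A$ is singular cannot be dropped.

**Theorem 4:** For each $n\ge3$ there is a nonempty open set of real symmetric positive definite matrices of order $n$ on which no real parameters make the point method terminate.

**Proof:** Let $A=I-\varepsilon E$, where $E$ is symmetric, with zero diagonal and all other entries in $[1,2]$. We show that if $\varepsilon>0$ is small enough, no such $A$ admits real terminating parameters. Positive diagonal congruence does not change the $P_j$, so this provides the open set.

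Suppose instead that there are solutions along a sequence with $\varepsilon\to0$. We pass to subsequences whenever convenient. Since $A$ is nonsingular, $T$ is nilpotent. No parameter is zero, for otherwise $T$ would have the eigenvalue 1.

Put $\tau_j=1-\omega_j$, and multiply row $j$ of $A+(z-1)B=B(zI-T)$ by $\omega_j$. We obtain a matrix $K(z)$ with

$$(13)\qquad \det K(z)=z^n,\qquad K_{ji}=\begin{cases}z-\tau_j,& i=j,\\ -\varepsilon\,\omega_jE_{ji},& i>j,\\ -\varepsilon z\,\omega_jE_{ji},& i<j.\end{cases}$$

Divide row $j$ by $N_j=\max(1,|\omega_j|)$. The off-diagonal entries then tend to zero, and the diagonal entries tend to nonzero polynomials. So $z^n/\prod N_j$ has a nonzero limit, and the parameters are bounded. Passing to the limit in (13) now shows that every $\tau_j\to0$.

Let

$$\delta=\max\big(\varepsilon^{n/(n-1)},|\tau_1|,\dots,|\tau_n|\big),$$

and expand $\delta^{-n}\det K(\delta\zeta)$ over permutations. A permutation that moves $\ell\ge2$ indices uses some number $a\ge1$ of entries below the diagonal. Its term is

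$$O(\varepsilon^\ell\delta^{a-\ell})=O(\delta^{a-\ell/n}).$$

This tends to zero unless $a=1$ and $\ell=n$. The only such permutation is the cycle $1\to2\to\dots\to n\to1$. In the limit, (13) therefore becomes

$$\prod_j(\zeta-\theta_j)=\zeta^n+\gamma\zeta,$$

where the $\theta_j=\lim\tau_j/\delta$ are real and

$$\gamma=\lim\ \varepsilon^n\delta^{1-n}E_{12}E_{23}\cdots E_{n1}\ \ge\ 0 .$$

If $\gamma=0$, then every $\theta_j=0$ and $\varepsilon^{n/(n-1)}/\delta\to0$, contrary to the definition of $\delta$. If $\gamma>0$, the right side has a nonreal root, because $n\ge3$. This is also a contradiction. QED

We now return to the matrix $B^*+C$, for general blocks and complex parameters.

**Theorem 5:** Let $\lambda$ be the least nonzero eigenvalue of $D^+A$. If the method (4) terminates in $m$ sweeps and $\lambda<1/(4km^2)$, then $B^*+C$ is indefinite.

**Proof:** We have

$$B^*+C=B+B^*-A=\operatorname{diag}\Big(\frac{1-|1-\omega_j|^2}{|\omega_j|^2}\,A_{jj}\Big).$$

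Since $S$ is singular, some $\omega_j=1$, and there is a positive eigenvalue. If there is no negative one, then $|1-\omega_j|\le1$ for all $j$. Hence $\|G_j\|\le1$ and $|\omega_j|\le2$.

The number $\lambda$ is an eigenvalue of $FD^+F^*=\sum P_j$. For a corresponding unit eigenvector $v$, we have $\sum\|P_jv\|^2=\lambda$, and so

$$\|S^mv-v\|\le m\sum_j\|G_jv-v\|\le2m\sum_j\|P_jv\|\le2m\sqrt{k\lambda}<1 .$$

Thus $S^mv\ne0$, a contradiction. QED

If $d<r$, the hypothesis on $\lambda$ holds on a set of positive measure, for it holds whenever all the $R(F_j)$ are close enough to one hyperplane. Under the hypotheses of Theorem 1(ii), almost every matrix in that set has a terminating splitting (4), and every such splitting that terminates in $m$ sweeps has $B^*+C$ indefinite.

Our results are incomplete in two respects. For unequal block ranks and $m<p$ we have only the necessary condition of Theorem 1. For real parameters we have treated only the point method, and have not found the threshold when $1<m<r$. Also, although the parameters do not depend on $b$, we make no claim that they are cheap to find or stable to use.

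We close with an example of convergence with $B^*+C$ indefinite. (The example at the end of Schreiber [1982] does not serve this purpose. Its eigenvalues other than 1 should read $(-1\pm\sqrt{1+4\alpha^2})/2$, so it diverges for $\alpha\ne0$, as Theorem 2 of that paper requires.) Let

$$A=\begin{bmatrix}1&1&2\\1&2&3\\2&3&5\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0\\1&\tfrac12&0\\2&3&5\end{bmatrix}.$$

Here $r=2$, and $B$ comes from the parameters $(1,4,1)$ given by (11). We find $B^*+C=\operatorname{diag}(1,-1,5)$, while $AB^{-1}A=A$. One sweep solves every consistent system.

## References

P. H. Brazier [1974].
An optimum SOR procedure for the solution of elliptic partial differential equations with any domain or coefficient set.
Comput. Methods Appl. Mech. Engrg., 3, 335–347.

S. Friedland [1975].
On inverse multiplicative eigenvalue problems for matrices.
Linear Algebra Appl., 12, 127–137.

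H. B. Keller [1965].
On the solution of singular and semidefinite linear systems by iteration.
SIAM J. Numer. Anal., 2, 281–290.

V. P. Kostov [2004].
The Deligne–Simpson problem: a survey.
J. Algebra, 281, 83–108.

J. Leventides and N. Karcanias [1995].
Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem.
Automatica, 31, 1303–1309.

L. Peng and W. Yin [2024].
Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares.
arXiv:2405.16020.

R. Pereira [2003].
Differentiators and the geometry of polynomials.
J. Math. Anal. Appl., 285, 336–348.

J. Rosenthal and X. Wang [2001].
The multiplicative inverse eigenvalue problem over an algebraically closed field.
SIAM J. Matrix Anal. Appl., 23, 517–523.

R. Schreiber [1982].
Generalized iterative methods for semidefinite linear systems.
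Manuscript NA-82-03, Computer Science Department, Stanford University.

X. Wang [1992].
Pole placement by static output feedback.
J. Math. Systems Estim. Control, 2, 205–218.

D. M. Young [1971].
Iterative Solution of Large Linear Systems.
Academic Press.
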